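\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sign}{sign}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{Erasing Outliers in Kernel Regression: A Greedy Approach and Its Sharp Limits, with Application to Black-Box Denoising}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study regression in a Reproducing Kernel Hilbert Space (RKHS) from $N$ responses with Gaussian noise, $k$ of which have been replaced by an adversary. A common practice is to remove the outliers first and pass the result to a method designed for Gaussian noise. We determine when this is valid for all such methods at once, that is, when the contaminated data can be turned into data that are close in total variation to clean data. For Sobolev smoothness $m>d$ in dimension $d$, this is possible if and only if
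\[
k=o\big(N^{(4m-d)/(8m+4d)}/\sqrt{\log N}\big).
\]
Up to logarithmic factors, we also find the threshold for $d/2<m\le d$, and the least increase of the noise level that compensates for a larger $k$. These limits are attained by the Kernel Greedy Algorithm for Robust Denoising (KGARD), followed by a Gaussian dither. For an arbitrary kernel and design, a single semidefinite program gives both upper and lower bounds. Under a locality condition, it shows that no procedure does substantially better than the greedy one.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In non-linear regression, a function $f$ is to be learned from a training set $\{(y_i,\bm x_i)\}_{i=1}^N$, where $y_i$ is a noisy value of $f(\bm x_i)$. Most denoisers, tests and confidence sets for this task are designed for Gaussian noise, and their guarantees are lost when some responses are outliers. One remedy is to build a robust version of each method. Another is to repair the data once, and then use the existing methods unchanged.

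Papageorgiou, Bouboulis and Theodoridis \cite{PBT} introduced KGARD, which repeatedly fits a Kernel Ridge Regression (KRR) and marks the largest residual as an outlier. For images they recommend the second remedy: the outliers estimated by KGARD are subtracted, and the Gaussian denoiser BM3D \cite{BM3D} is run on what remains. Their theorem identifies the outliers when there is no inlier noise and the regularization parameter exceeds the squared norm of the design matrix. It does not address the question on which the two-stage method rests: \emph{when may the second stage treat the repaired data as clean?}

We answer this question for all second stages simultaneously. We say that the outliers are \emph{erased} if the law of the repaired data is within $o(1)$, in total variation, of the law of uncontaminated data. Our results are the following.
\begin{itemize}
\item[a)] For Sobolev (Mat\'ern) kernels with $m>d$, we find the exact order of the number of outliers that can be erased, including the logarithm. For the cubic spline class it is $N^{7/20}/\sqrt{\log N}$. Above this order, the error of every procedure tends to one. The threshold is polynomially smaller than the one suggested by the usual two-point argument, which is $N^{3/8}$ in this example.
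\item[b)] For every $m>d/2$, we find the trade-off between the number of outliers and the noise level of the repaired data, up to logarithmic factors.
\item[c)] For every kernel and design, we bound the best achievable error from both sides by a semidefinite program.
\end{itemize}
All positive results are attained by KGARD followed by one linear randomized step. The main new ingredient is the converse. We show that any repair, however non-linear, must leave the informative components of clean data almost unchanged. An adversary can then round one of these components to a lattice, and the lattice remains visible in the output.

Section \ref{sec:prelim} collects the background. Section \ref{sec:problem} states the problem and discusses earlier work. The scheme is described in Section \ref{sec:scheme} and the main theorems are given in Section \ref{sec:theory}. Section \ref{sec:appl} draws the consequences for denoising and Section \ref{sec:concl} concludes. The proofs are in the appendices.

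\textbf{Notation}: Bold letters denote vectors and matrices, and $\bm e_i$ is the $i$-th coordinate vector. We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_*$ for the nuclear norm. The semidefinite order is $\succeq$. Inverses of operators on a subspace are taken on that subspace. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in statements about arbitrary kernels, and may depend on the quantities in Assumption S when it is in force. Further dependence is shown by a subscript. Throughout, $N\ge3$ and $k\ge1$.

\section{Preliminaries}
\label{sec:prelim}

Let $\cH$ be an RKHS with kernel $\kappa$, and let $\bm K$ be the Gram matrix of $\bm x_1,\dots,\bm x_N$. The sample vectors $\bm f=(f(\bm x_i))_{i\le N}$ of the functions in the unit ball of $\cH$ form the ellipsoid
\[
\cF=\{\bm K^{1/2}\bm\theta:\ \|\bm\theta\|_2\le1\}.
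\]
For $s>0$, let $\cV_s$ be the span of the eigenvectors of $\bm K$ with eigenvalue greater than $s^2$, and let $\bm P_s$ be the orthogonal projection onto $\cV_s$. Its largest leverage is
\[
h(s)=\max_i\|\bm P_s\bm e_i\|_2^2=\max\{\|\bm w\|_\infty^2:\ \bm w\in\cV_s,\ \|\bm w\|_2\le1\}.
\]
Explicit rates are obtained under the following assumption, which covers Mat\'ern kernels on a pixel grid.

\medskip
\noindent\textbf{Assumption S.} \emph{The space $\cH$ is the Sobolev space $H^m([0,1]^d)$, $m>d/2$, with a fixed equivalent norm. Every point of $[0,1]^d$ lies within $C_0N^{-1/d}$ of a design point.}
\medskip

Put $\beta=m/d$. Under Assumption S, for large $N$ and all $g\in\cH$ with sample vector $\bm g$,
\begin{align}
\|g\|_{L_2}&\le C\big(N^{-1/2}\|\bm g\|_2+N^{-\beta}\|g\|_{\cH}\big),\label{eq:sampling}\\
\|g\|_{L_\infty}&\le C\|g\|_{L_2}^{1-1/(2\beta)}\|g\|_{\cH}^{1/(2\beta)}.\label{eq:GN}
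\end{align}
The first bound is the sampling inequality of \cite[Theorem 4.1]{ALT}, and the second is the Gagliardo--Nirenberg inequality.

We also use three facts about Gaussian vectors. For positive definite covariances \cite{DMR},
\begin{align}
\TV\big(\cN(\bm a,\bm\Theta),\cN(\bm b,\bm\Theta)\big)&\le\tfrac12\|\bm\Theta^{-1/2}(\bm a-\bm b)\|_2,\label{eq:tvmean}\\
\TV\big(\cN(\bm0,\bm I),\cN(\bm0,\bm I+\bm E)\big)&\le\tfrac32\|\bm E\|_F.\label{eq:tvcov}
\end{align}
If $Q$ is a polynomial of degree at most two in jointly Gaussian variables, then \cite[Theorem 6.7]{Janson}
\begin{equation}
\Prob\big(|Q|>C\log(e/p)\,(\E Q^2)^{1/2}\big)\le p,\qquad 0<p<1.\label{eq:chaos}
\end{equation}

\section{Problem Formulation and Related Works}
\label{sec:problem}

\subsection{Erasing Outliers in an RKHS}

The clean and the observed responses are, respectively,
\begin{equation}
\bm y=\bm f+\bm\eta,\qquad \tilde{\bm y}=\bm y+\bm u,\label{eq:model}
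\end{equation}
where $\bm f\in\cF$, $\bm\eta\sim\cN(\bm0,\bm I)$ and $\|\bm u\|_0\le k$. Other known values of the noise variance and of the radius are absorbed into the kernel. The outlier vector $\bm u$ is chosen by an adversary. Its support and its values may be random, and may depend on $\bm f$ and $\bm\eta$ in any way.

A \emph{cleaner} is a randomized map $\Phi:\Real^N\to\Real^N$ whose internal randomness is independent of $(\bm\eta,\bm u)$. Its output should look like clean data with noise variance $1+\rho$, where $\rho\ge0$ is prescribed. Its error, and the best possible error, are
\begin{align*}
\delta(\Phi;k,\rho)&=\sup_{\bm f\in\cF}\ \sup_{\bm u}\ \TV\big(\mathrm{Law}(\Phi(\tilde{\bm y})),\ \cN(\bm f,(1+\rho)\bm I)\big),\\
\delta_N(k,\rho)&=\inf_\Phi\delta(\Phi;k,\rho).
\end{align*}
Both are nondecreasing in $k$. If the attack is counted as part of the parameter, $\delta_N$ is Le Cam's deficiency \cite{LeCam} of the contaminated experiment relative to the Gaussian one. Our main interest is $\rho=0$, where nothing may be lost.

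\subsection{Related Works}

\noindent\textbf{Robust Estimation of the Function}\\
Sparse outlier models for kernel regression are used in \cite{MG,MVC,PBT}. Rates for nonparametric regression under contamination are obtained in \cite{Du,Chinot,ZW,MAM,LN}, and recent limits for linear regression with corrupted responses appear in \cite{DGKPX}. These results bound the risk for a specified loss. They do not control the law of the repaired data.

\medskip
\noindent\textbf{Reductions to Gaussian Data}\\
The asymptotic equivalence of regression and white noise \cite{BL,Reiss} concerns uncontaminated data. The work closest to ours in purpose is that of Cai and Zhou \cite{CZ}. They robustify Gaussian procedures by passing to the medians of bins. Their errors are independent, identically distributed and symmetric, and the resulting noise level is that of the median. Sampling correctors \cite{CGR} repair samples by using structural properties of a distribution. Blanc and Valiant \cite{BV} reduce adaptive to oblivious adversaries by subsampling from a polynomially larger sample. We know of no earlier threshold for $\delta_N$.

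\medskip
\noindent\textbf{Borrowed Techniques}\\
Our analysis of the greedy loop is a coherence argument of the kind used for Orthogonal Matching Pursuit in \cite{Tropp,CW}. Hiding a bounded perturbation under noise is the Gaussian mechanism of differential privacy \cite{DKMMN}. Edmonds, Nikolov and Ullman \cite{ENU} and Nikolov and Tang \cite{NT} optimize its covariance by convex programming, and prove optimality among oblivious or unbiased private mechanisms through one-dimensional variance bounds. Theorem \ref{th:general} follows a similar plan. A cleaner, however, need not be private or unbiased and need not have moments, so the converse requires a different proof. The fact that a relative variance change of $o(J^{-1/2})$ is invisible in dimension $J$ also underlies sample amplification \cite{AGHSV}. Finally, we use the second-moment bound for Gaussian mixtures \cite{IS} and the classical indistinguishability argument of robust statistics \cite{DL}.

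\section{KGARD with a Gaussian Dither}
\label{sec:scheme}

\subsection{Motivation and Proposed Scheme}

Outliers of the same size as the inlier noise cannot be identified, so they have to be hidden. Algorithm \ref{alg:main} therefore has two stages. The first reduces every outlier to a size of order $\sqrt{\log N}$. The second adds Gaussian noise to mask what is left, and shrinks the result to restore the variance. Components in which $\cF$ carries negligible signal are replaced by fresh noise.

Fix $t\in(0,1]$, and put
\[
\omega=\sqrt{1+\rho},\qquad s=t\omega,\qquad
\tau=\min\Big\{s,\max_i\sqrt{K_{ii}}\Big\}+2\sqrt{\log N}.
\]
A \emph{dither} is a pair $(\bm B,\bm\Gamma)$ of operators on $\cV_s$, with $\bm\Gamma$ symmetric, such that
\begin{equation}
\|\bm B\bm K^{1/2}\|_2\le\frac s2,\quad\|\bm\Gamma\|_F\le\frac t2,\quad
\bm\Theta_0:=\rho\bm I+\omega^2(\bm B+\bm B^T+\bm\Gamma)\succ0.\label{eq:dither}
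\end{equation}
The noise associated with $\bm B$ is offset by shrinkage, at the price of a small bias. The noise associated with $\bm\Gamma$ is too weak to be detected. Note that \eqref{eq:dither} implies $\|\bm B\|_2\le1/2$.

\begin{algorithm}[t]
\caption{KGARD with a Gaussian dither}
\label{alg:main}
\begin{algorithmic}[1]
\State $\bm P\gets\bm P_s$,\quad $\bm G\gets\bm P\bm K$,\quad $\mathcal S\gets\emptyset$
\Loop
\State $(\hat{\bm\alpha},\hat{\bm u})\gets$ a minimizer of $\|\tilde{\bm y}-\bm G\bm\alpha-\bm v\|_2^2+s^2\bm\alpha^T\bm G\bm\alpha$
\Statex \qquad\qquad over all $(\bm\alpha,\bm v)$ with $\supp(\bm v)\subseteq\mathcal S$
\State $\bm r\gets\tilde{\bm y}-\bm G\hat{\bm\alpha}-\hat{\bm u}$
\If{$\|\bm r\|_\infty\le2\tau$} \textbf{break}
\EndIf
\State add to $\mathcal S$ an index $j$ that maximizes $|r_j|$
\EndLoop
\State $\hat{\bm y}\gets\tilde{\bm y}-\hat{\bm u}$,\quad $\bm\Theta\gets\bm\Theta_0+\omega^2\bm B\bm B^T$,\quad draw $\bm\xi\sim\cN(\bm0,\bm I)$
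\State \textbf{Output:} $\bm z=(\bm I+\bm B)^{-1}(\bm P\hat{\bm y}+\bm\Theta^{1/2}\bm P\bm\xi)+\omega(\bm I-\bm P)\bm\xi$
\end{algorithmic}
\end{algorithm}

The loop is KGARD with the RKHS-norm penalty and the maximum-residual stopping rule of \cite{PBT}. It is applied to a truncated Gram matrix, without an intercept.

\subsection{Guarantees for the Two Stages}

\begin{lemma}\label{lem:greedy}
Let $s>0$, $kh(s)\le1/4$ and $\bm f\in\cF$. With probability at least $1-1/N$, the following holds for all $k$-sparse $\bm u$ at once. The loop selects only indices in $\supp(\bm u)$, stops after at most $k$ selections, and gives $\|\hat{\bm y}-\bm y\|_1\le4k\tau$.
\end{lemma}

\begin{lemma}\label{lem:upper}
If $kh(s)\le1/4$, then Algorithm \ref{alg:main} is a cleaner $\Phi$ with
\[
\delta(\Phi;k,\rho)\le4t+2k\tau\max_i\|\bm\Theta_0^{-1/2}\bm P_s\bm e_i\|_2+1/N.
\]
\end{lemma}

Both lemmas are proved in Appendix A.

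\subsection{An Explicit Implementation}

Under Assumption S we put $s_*=N^{1/(4\beta+2)}$ and use, with a small constant $c$,
\begin{equation}
\bm B=\frac s2\bm K^{-1/2},\qquad\bm\Gamma=\frac{ct}{s_*}\bm P_{s_*}\qquad\text{on }\cV_s.\label{eq:explicit}
\end{equation}
The second stage is then diagonal in the eigenbasis of $\bm K$. In the setting of Lemma \ref{lem:greedy}, the whole scheme costs one eigendecomposition and at most $k+1$ ridge fits.

\section{Theoretical Analysis - How Many Outliers Can Be Erased}
\label{sec:theory}

\subsection{Sobolev Kernels}

Here $N\to\infty$, and $k$ and $\rho$ may depend on $N$. Algorithm \ref{alg:main} is run with the dither \eqref{eq:explicit} and with $t\to0$ sufficiently slowly.

\begin{theorem}\label{th:sharp}
Let Assumption S hold with $m>d$, and put
\[
k_{\rm c}=\frac{N^{(4m-d)/(8m+4d)}}{\sqrt{\log N}}.
\]
Then $\delta_N(k,0)\to0$ if and only if $k/k_{\rm c}\to0$. In that case the error of Algorithm \ref{alg:main} tends to zero. If $k/k_{\rm c}\to\infty$, then $\delta_N(k,0)\to1$.
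\end{theorem}

The next theorem covers every smoothness and allows the noise level to grow. Let
\[
k_0=N^{(2m-d)/(4m)},\qquad\gamma=\rho+1/s_*=\rho+N^{-d/(4m+2d)},
\]
\begin{equation}
k_*=\begin{cases}
k_0,&\rho\le1,\ m\le d,\\
k_0\,\gamma^{(m-d)/(2m)},&\rho\le1,\ m>d,\\
k_0\,\rho^{(2m+d)/(4m)},&\rho>1.
\end{cases}\label{eq:kstar}
\end{equation}
For $m>d$ and $\rho=0$ we have $k_*=k_{\rm c}\sqrt{\log N}$.

\begin{theorem}\label{th:tradeoff}
Let Assumption S hold, and let $0\le\rho=o(N)$.
\begin{itemize}
\item[(i)] If $k=o(k_*/\sqrt{\log N})$ and $m\ne d$, or if $k=o(k_*/\log N)$ and $m=d$, then the error of Algorithm \ref{alg:main} tends to zero.
\item[(ii)] If $k/k_*\to\infty$, then $\delta_N(k,\rho)\to1$.
\end{itemize}
\end{theorem}

The proofs are given in Appendix C, and rest on the general lower bound of Appendix B.

\begin{remark}
The exponent in Theorem \ref{th:sharp} can be read as follows. On $J$ disjoint bumps, $\cF$ contains a ball of radius about $\sqrt NJ^{-\beta}$. A cleaner may perturb the $J$ coefficients by a mean square of order at most $J^{-1/2}+J^\beta/\sqrt N$. An adversary can move one of them by about $k\sqrt{J\log N/N}$ without being reliably detected. The first quantity must dominate the square of the second. For $m>d$, this is most restrictive at $J\asymp N^{d/(2m+d)}$.
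\end{remark}

\begin{remark}
Estimation tolerates polynomially more outliers than erasure. Run the loop with $s=s_*$, and let $k\le\sqrt{N/\log N}$. By \eqref{eq:lev} below, $h(s_*)\le Cs_*^2/N$, so Lemma \ref{lem:greedy} applies. The fit $\bm G\hat{\bm\alpha}$ is then within $4k\tau\sqrt{h(s_*)}\le Cs_*$ of the ridge fit to the clean data. The latter has squared bias at most $s_*^2$ and variance at most $Nh(s_*)$. So KGARD itself keeps the optimal mean squared error $s_*^2/N=N^{-2m/(2m+d)}$, in probability and up to constants.
\end{remark}

\subsection{Arbitrary Kernels and Designs}

Now let $\bm K$ be any Gram matrix, and let $\rho=0$. For $t\in(0,1]$ with $\cV_t\ne\{\bm0\}$, put $\bm p_i=\bm P_t\bm e_i$ and
\begin{equation}
\begin{aligned}
L(t)=\min_{\bm B,\ \bm\Gamma=\bm\Gamma^T}\ &\max\big\{\|\bm B\bm K^{1/2}\|_2,\ \|\bm\Gamma\|_F\big\}\\
\text{s. t. }\ &\bm B+\bm B^T+\bm\Gamma\succeq\bm p_i\bm p_i^T,\quad i=1,\dots,N,
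\end{aligned}\label{eq:sdp}
\end{equation}
where the operators act on $\cV_t$. This is a semidefinite program of polynomial size. Let $\ell(t)\ge1$ be the largest integer such that every nonzero $\bm w\in\cV_t$ has at least $\ell(t)$ entries of modulus at least $\|\bm w\|_\infty/2$. Thus $\ell(t)$ is the width of the narrowest peak in $\cV_t$.

\begin{theorem}\label{th:general}
For every kernel, design, $k$ and $t$ as above, the following hold.
\begin{itemize}
\item[(i)] With a multiple of the solution of \eqref{eq:sdp} as its dither, Algorithm \ref{alg:main} has error at most
\[
4t+9\sqrt{k^2L(t)\log N/t}+1/N.
\]
\item[(ii)] If some cleaner has $\delta(\Phi;k,0)\le\delta$, where $0<\delta\le1/4$, then
\[
\min\{k^2,\ell(t)\}\,L(t)\le C\delta\log^{3/2}(e/\delta).
\]
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor:opt}
Suppose that, for some $c_0>0$,
\begin{equation}
\ell(t)\ge\min\{k^2,\ c_0/h(t)\}\quad\text{for all $t\in(0,1]$ with }\cV_t\ne\{\bm0\}.\label{eq:local}
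\end{equation}
If some cleaner has $\delta(\Phi;k,0)\le\delta$, where $0<\delta\le1/4$, then Algorithm \ref{alg:main}, with a suitable $t$, has error at most
\[
C_{c_0}\big(\delta\log^{3/2}(e/\delta)\log N\big)^{1/3}+1/N.
\]
\end{corollary}

The proofs are given in Appendix D. For example, under \eqref{eq:local}, if any procedure at all has error $O((\log N)^{-2})$, then the greedy one erases the outliers.

\begin{remark}
Condition \eqref{eq:local} holds for every kernel if each design point is repeated at least $k^2$ times. In particular it always holds for $k=1$. It also holds, for all $k$, for a stationary kernel on a periodic grid whose discrete spectrum is radially nonincreasing. There $\cV_t$ consists of the trigonometric polynomials with frequencies in a ball of some radius $D$, so $h(t)\asymp_d(D+1)^d/N$. Bernstein's inequality gives $\ell(t)\ge c_dN/(D+1)^d$ when $D\le c_dN^{1/d}$, and for larger $D$ the bound $\ell(t)\ge1$ suffices.
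\end{remark}

\section{Application in Black-Box Denoising}
\label{sec:appl}

Let $\Psi$ be any procedure designed for Gaussian noise of variance $1+\rho$. For every loss with values in $[0,1]$ and every $\bm f\in\cF$, the risk of $\Psi\circ\Phi$ on contaminated data is within $\delta(\Phi;k,\rho)$ of the risk of $\Psi$ on Gaussian data. No continuity of $\Psi$ is needed. Coverage probabilities, levels of tests and high-probability error bounds all carry over. The comparison holds for each $\bm f$ separately, so any adaptation of $\Psi$ to extra smoothness is also kept.

The Gaussian kernel used in \cite{PBT} is covered as well. For a fixed width, its RKHS on $[0,1]^d$ embeds in every Sobolev space. For designs as in Assumption S, Theorem \ref{th:sharp}, applied with a sufficiently smooth Sobolev kernel, therefore erases $N^{1/2-\epsilon}$ outliers for every $\epsilon>0$. Conversely, for fixed $\rho$, the error tends to one if $k/\sqrt N\to\infty$ (Appendix C, Step 3). Table \ref{tab:exp} lists some exponents.

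\begin{table}[t]
\centering
\begin{tabular}{|l||c|c|}\hline
Function class & $\rho=0$ & fixed $\rho>0$\\\hline
$d=1$, $m=1$ & $1/4$ & $1/4$\\
$d=1$, $m=2$ (cubic splines) & $7/20$ & $3/8$\\
$d=2$, $m=3/2$ (Laplace kernel) & $1/6$ & $1/6$\\
$d=2$, $m=3$ & $5/16$ & $1/3$\\
Gaussian kernel & $1/2$ & $1/2$\\\hline
\end{tabular}
\caption{The supremum of the exponents $a$ for which $\delta_N(\lceil N^a\rceil,\rho)\to0$.}
\label{tab:exp}
\end{table}

When there are more outliers, the second stage must be given a larger noise level. By Theorem \ref{th:tradeoff}, the least sufficient $\rho$ is, up to logarithmic factors,
\[
(k/k_0)^{2m/(m-d)}\ \text{ for } k_{\rm c}\ll k\le k_0\ (m>d),\qquad
(k/k_0)^{4m/(2m+d)}\ \text{ for } k\gg k_0.
\]
For the first range we use the sharper form of the converse in Appendix C, Step 4.

\section{Conclusions}
\label{sec:concl}

We have determined how many adversarial outliers can be removed from a kernel regression sample so that every later method behaves as on clean data. For Sobolev classes with $m>d$ the order is exact, and it is attained by KGARD with a dither. In the other regimes of Theorem \ref{th:tradeoff} a logarithmic gap remains. For general kernels, the optimality statement requires \eqref{eq:local}. The results assume a known noise variance and a known bound on the RKHS norm. The lower bounds concern worst-case outliers, and do not apply to large impulses at random positions.

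\appendix

\section*{Appendix A. Proofs of Lemmas \ref{lem:greedy} and \ref{lem:upper}}

\begin{proof}[Proof of Lemma \ref{lem:greedy}]
Let $\bm H=\bm G(\bm G+s^2\bm I)^{-1}$. Since $0\preceq\bm H\preceq\bm P$, all entries of $\bm H$ have modulus at most $h(s)$. Moreover, $\bm H$ commutes with $\bm K$, and $(\bm I-\bm H)\bm K(\bm I-\bm H)$ is bounded above by both $s^2\bm I$ and $\bm K$. Hence
\[
\|(\bm I-\bm H)\bm f\|_\infty\le\min\{s,\max_i\sqrt{K_{ii}}\}.
\]
The entries of $(\bm I-\bm H)\bm\eta$ are centered Gaussians of variance at most one. By a union bound, $\|(\bm I-\bm H)\bm y\|_\infty\le\tau$ with probability at least $1-1/N$. We work on this event.

Let $\mathcal T=\supp(\bm u)$ and suppose that $\mathcal S\subseteq\mathcal T$, as is true initially. The normal equations give $\bm r_{\mathcal S}=\bm0$ and
\[
\bm r=(\bm I-\bm H)\bm y+\bm a-\bm H\bm a,\qquad\bm a=\bm u-\hat{\bm u}.
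\]
As $\bm a$ is supported on $\mathcal T$, we have $\|\bm H\bm a\|_\infty\le\|\bm a\|_\infty/4$. Therefore
\begin{equation}
\|\bm a\|_\infty\le\tfrac43(\|\bm r\|_\infty+\tau),\label{eq:abound}
\end{equation}
and, for $j\notin\mathcal T$,
\[
|r_j|\le\tau+\tfrac14\|\bm a\|_\infty\le\tfrac43\tau+\tfrac13\|\bm r\|_\infty.
\]
The right side is less than $\|\bm r\|_\infty$ whenever $\|\bm r\|_\infty>2\tau$. So each selected index lies in $\mathcal T\setminus\mathcal S$, and there are at most $k$ selections. At termination, \eqref{eq:abound} gives $\|\bm a\|_\infty\le4\tau$. Finally, $\hat{\bm y}-\bm y=\bm a$ is $k$-sparse.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:upper}]
Let $\bm z^\circ$ be the output with $\bm y$ in place of $\hat{\bm y}$. Condition on $(\bm y,\bm u)$ in the event of Lemma \ref{lem:greedy}. By \eqref{eq:tvmean} and $\bm\Theta\succeq\bm\Theta_0$, the conditional laws of $\bm z$ and $\bm z^\circ$ are at distance at most
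\[
\tfrac12\|\bm\Theta^{-1/2}\bm P(\hat{\bm y}-\bm y)\|_2\le2k\tau\max_i\|\bm\Theta_0^{-1/2}\bm P\bm e_i\|_2.
\]
The complementary event contributes at most $1/N$.

The vector $\bm z^\circ$ is Gaussian. Put $\bm A=(\bm I+\bm B)^{-1}$, so that $\|\bm A\|_2\le2$. The mean of $\bm z^\circ$ is $\bm P\bm f-\bm A\bm B\bm P\bm f$. It is within $2s=2t\omega$ of $\bm f$, because $\|(\bm I-\bm P)\bm f\|_2\le s$ and $\|\bm B\bm P\bm f\|_2\le s/2$. On $\cV_s$ we have
\[
\bm I+\bm\Theta=\omega^2\big((\bm I+\bm B)(\bm I+\bm B)^T+\bm\Gamma\big).
\]
So the covariance of $\bm z^\circ$ is $\omega^2(\bm I+\bm A\bm\Gamma\bm A^T\bm P)$, and $\|\bm A\bm\Gamma\bm A^T\|_F\le2t$. By \eqref{eq:tvmean} and \eqref{eq:tvcov}, the law of $\bm z^\circ$ is within $t+3t$ of $\cN(\bm f,\omega^2\bm I)$.
\end{proof}

\section*{Appendix B. A Lower Bound for Every Cleaner}

Let $\bm w$ be a unit vector. We call $\varepsilon>0$ a \emph{$k$-step} of $\bm w$ if there are $b,\vartheta>0$ and an integer $n_0\ge k(e^{\vartheta^2}-1)$ such that
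\[
\#\{i:|w_i|\ge b\}\ge kn_0\qquad\text{and}\qquad\varepsilon\le\min\{1,k\vartheta b\}.
\]
The first lemma says that the adversary can round $\bm w^T\bm\eta$ at scale $\varepsilon$, while events that are rare for clean noise remain rare.

\begin{lemma}\label{lem:attack}
Let $\varepsilon$ be a $k$-step of $\bm w$, and let $0<\alpha<1$. There is a $k$-sparse $\bm u$, depending only on $\bm\eta$ and on independent randomness, such that
\[
\bm w^T(\bm\eta+\bm u)\in\varepsilon\mathbb Z+[0,\alpha\varepsilon]\quad\text{almost surely,}
\]
and, for every measurable $\varphi:\Real^N\to[0,1]$,
\begin{equation}
\E\varphi(\bm\eta+\bm u)\le\frac4\alpha\sqrt{\E\varphi(\bm\eta)}.\label{eq:contig}
\end{equation}
\end{lemma}

\begin{proof}
Form $k$ disjoint groups of $n_0$ indices with $|w_i|\ge b$. Pick one index uniformly from each group, and let $\bm\sigma$ be the sum of $\sign(w_i)\bm e_i$ over the picked indices. Then $\bm w^T\bm\sigma\ge kb$.

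Let $\theta$ be uniform on $[0,\vartheta]$ and independent of $(\bm\eta,\bm\sigma)$. Given $(\bm\eta,\bm\sigma)$, the variable $\bm w^T(\bm\eta+\theta\bm\sigma)$ is uniform on an interval of length at least $\varepsilon$. It therefore falls in $\varepsilon\mathbb Z+[0,\alpha\varepsilon]$ with probability at least $\alpha/2$. Given $(\bm\eta,\bm\sigma)$, the adversary draws $\theta'$ from the law of $\theta$ conditioned on this event, and sets $\bm u=\theta'\bm\sigma$. Thus
\[
\E\varphi(\bm\eta+\bm u)\le(2/\alpha)\,\E\varphi(\bm\eta+\theta\bm\sigma).
\]
Let $\bm\sigma'$ be an independent copy of $\bm\sigma$. For fixed $\theta$, the likelihood ratio of $\bm\eta+\theta\bm\sigma$ relative to $\bm\eta$ has second moment
\[
\E e^{\theta^2\bm\sigma^T\bm\sigma'}=\Big(1+\frac{e^{\theta^2}-1}{n_0}\Big)^k\le e.
\]
The Cauchy--Schwarz inequality, with $\varphi^2\le\varphi$ and $2\sqrt e<4$, gives \eqref{eq:contig}.
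\end{proof}

\begin{lemma}\label{lem:converse}
Let $\rho\le1$. Let $\bm\Sigma$ be positive definite on a subspace $\cV$, and let $\bm f\sim\cN(\bm0,\bm\Sigma)$. Take finitely many unit vectors $\bm w_j\in\cV$ with $k$-steps $\varepsilon_j$, and weights $c_j>0$. Put
\[
\bm W=\sum_jc_j\bm w_j\bm w_j^T,\qquad\nu=\|\bm W\|_F+\|\bm\Sigma^{-1/2}\bm W\|_F+\rho\tr\bm W.
\]
If some cleaner satisfies $\delta(\Phi;k,\rho)+\Prob(\bm f\notin\cF)\le\delta$, where $0<\delta<1$, then
\[
\sum_jc_j\varepsilon_j^2\le\Lambda(\delta)\,\nu,
\]
where $\Lambda(\delta)<\infty$ depends only on $\delta$. If $\rho=0$ and $\delta\le1/2$, one can take $\Lambda(\delta)=C\delta\log(e/\delta)$.
\end{lemma}

\begin{proof}
Take $\bm f$ independent of $\bm\eta$, and let $\bm z$ be the output of the cleaner. Under any attack, the law of $(\bm f,\bm z-\bm f)$ is within $\delta$ of the \emph{ideal law} $\cN(\bm0,\bm\Sigma)\otimes\cN(\bm0,(1+\rho)\bm I)$. Define
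\[
T(\bm f,\bm\zeta)=\bm\zeta^T\bm W\bm\zeta-\tr\bm W-2\bm f^T\bm\Sigma^{-1}\bm W\bm\zeta.
\]
Both under the ideal law and for $\bm\zeta=\bm\eta$,
\[
\E T^2\le(\rho\tr\bm W)^2+8\|\bm W\|_F^2+8\|\bm\Sigma^{-1/2}\bm W\|_F^2\le8\nu^2.
\]
Put $\alpha=(1-\delta)/20$ and take $0<p\le\alpha^4$. By \eqref{eq:chaos}, with $M=C\nu\log(e/p)$, we have $\Prob(|T|>M)\le p$ in both cases.

\medskip
\noindent\textbf{Step 1: The cleaner cannot move clean data far.}\\
Let $\bm u=\bm0$, and put
\[
\bm v=\bm y-\bm z,\quad q=\bm v^T\bm W\bm v,\quad T_0=T(\bm f,\bm\eta),\quad T_1=T(\bm f,\bm z-\bm f).
\]
Let $\bm P_{\cV}$ be the projection onto $\cV$. Since $\bm z-\bm f=\bm\eta-\bm v$,
\[
T_1-T_0=q+2\bm g^T\bm W\bm v,\qquad\bm g=\bm\Sigma^{-1}\bm f-\bm P_{\cV}\bm\eta.
\]
The vectors $\bm g$ and $\bm y$ are centered and jointly Gaussian, with $\E\bm g\bm y^T=\bm P_{\cV}-\bm P_{\cV}=\bm0$. So $\bm g$ is independent of $\bm y$, and hence of $(\bm y,\bm z)$. Given $(\bm y,\bm z)$, we therefore have $T_1-T_0=q+Z$, where $Z$ is a centered, possibly degenerate, Gaussian variable.

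Let $\psi_a$ denote clipping to $[-a,a]$. The function $x\mapsto\Prob(|x+Z|\le2M)$ is nonincreasing for $x\ge0$. Hence, conditionally,
\[
\E\psi_{2M}(q+Z)=\int_0^q\Prob(|x+Z|\le2M)\,dx\ge q\,\Prob(|q+Z|\le2M).
\]
With $\mathcal E=\{|T_0|\le M,\ |T_1|\le M\}$, it follows that
\begin{equation}
\E[q\bm1_{\mathcal E}]\le\E\psi_{2M}(T_1-T_0)\le2M.\label{eq:rigid}
\end{equation}

If $\rho=0$ and $p=\delta$, this can be improved. The laws of $T_0$ and $T_1$ are then within $\delta$ of each other, so $\Prob(\mathcal E^c)\le3\delta$. The variables $\psi_{2M}(T_1-T_0)$ and $\psi_M(T_1)-\psi_M(T_0)$ agree on $\mathcal E$, and differ by at most $4M$ elsewhere. Thus
\begin{equation}
\E[q\bm1_{\mathcal E}]\le2M\delta+12M\delta=14M\delta.\label{eq:rigid2}
\end{equation}

\noindent\textbf{Step 2: The cleaner must move clean data.}\\
Fix $j$, write $\bm w=\bm w_j$ and $\varepsilon=\varepsilon_j$, and use the attack of Lemma \ref{lem:attack}. Under the ideal law, $\bm w^T(\bm z-\bm f)$ has a unimodal density $\phi\le0.4$. Hence
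\[
\sum_{l\in\mathbb Z}\phi(x+l\varepsilon)\le1/\varepsilon+0.4\le1.4/\varepsilon,
\]
and the set $\varepsilon\mathbb Z+[-\alpha\varepsilon,2\alpha\varepsilon]$ has ideal probability at most $5\alpha$. On the other hand, $\bm w^T(\tilde{\bm y}-\bm f)$ always lies in $\varepsilon\mathbb Z+[0,\alpha\varepsilon]$. Under the attack, the event
\begin{equation}
|T(\bm f,\bm z-\bm f)|\le M\quad\text{and}\quad|\bm w^T(\tilde{\bm y}-\bm z)|\ge\alpha\varepsilon\label{eq:event}
\end{equation}
therefore has probability at least $1-\delta-p-5\alpha\ge14\alpha$.

Let $\varphi(\bm x)$ be the probability of \eqref{eq:event}, over $\bm f$ and the cleaner, when the input is $\tilde{\bm y}=\bm f+\bm x$. Since $\bm\eta+\bm u$ is independent of $\bm f$, we have shown that $\E\varphi(\bm\eta+\bm u)\ge14\alpha$. By \eqref{eq:contig}, $\E\varphi(\bm\eta)\ge12\alpha^4$. So, on clean data,
\[
\Prob\big(\mathcal E,\ |\bm w_j^T\bm v|\ge\alpha\varepsilon_j\big)\ge12\alpha^4-p\ge\alpha^4.
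\]
As $q=\sum_jc_j(\bm w_j^T\bm v)^2$, summing over $j$ gives
\begin{equation}
\E[q\bm1_{\mathcal E}]\ge\alpha^6\sum_jc_j\varepsilon_j^2.\label{eq:move}
\end{equation}

The first assertion follows from \eqref{eq:rigid} and \eqref{eq:move}, with $p=\alpha^4$. Now let $\rho=0$. If $\delta\le21^{-4}$, then $\delta\le\alpha^4$, and we use \eqref{eq:rigid2} in place of \eqref{eq:rigid}. If $21^{-4}<\delta\le1/2$, the first assertion with $\delta=1/2$ suffices.
\end{proof}

\section*{Appendix C. Proofs of Theorems \ref{th:sharp} and \ref{th:tradeoff}}

\begin{proof}
Note that $k_0^2=N^{1-1/(2\beta)}$.

\medskip
\noindent\textbf{Step 1: The upper bound.}\\
We first show that, for all $x>0$,
\begin{equation}
h(x)\le Ck_0^{-2}x^{-1/\beta}.\label{eq:lev}
\end{equation}
For $x<N^{1/2-\beta}$ this follows from $h(x)\le1$. Otherwise, let $\bm w\in\cV_x$ be a unit vector. It is the sample vector of some $g$ with $\|g\|_{\cH}\le1/x$. By \eqref{eq:sampling}, $\|g\|_{L_2}\le CN^{-1/2}$, and \eqref{eq:GN} then gives \eqref{eq:lev}.

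In particular, $\dim\cV_{s_*}\le Nh(s_*)\le Cs_*^2$. So \eqref{eq:explicit} satisfies \eqref{eq:dither} when $c$ is small. Fix $t$, and put $\Delta=\max_i\|\bm\Theta_0^{-1/2}\bm P_s\bm e_i\|_2^2$.

Let $\rho\le1$. On an eigenvector of $\bm K$ with eigenvalue $\mu>s^2$, the operator $\bm\Theta_0$ has eigenvalue at least
\[
\rho+\frac t{\sqrt\mu}+\frac{ct}{s_*}\bm1\{\mu>s_*^2\}\ge c't\max\{\gamma,\mu^{-1/2}\}.
\]
Since $\min\{1/\gamma,\sqrt\mu\}=\int_0^{1/\gamma}\bm1\{\mu>x^2\}\,dx$, we obtain
\[
\Delta\le\frac Ct\int_0^{1/\gamma}h(\max\{x,t\})\,dx\le\frac C{tk_0^2}\int_0^{1/\gamma}\max\{x,t\}^{-1/\beta}\,dx.
\]
The last integral is at most $C\gamma^{-1+1/\beta}$ if $\beta>1$, at most $C_t\log N$ if $\beta=1$, and at most $C_t$ if $\beta<1$. If instead $\rho>1$, then $\bm\Theta_0\succeq\rho\bm I$ gives
\[
\Delta\le h(s)/\rho\le C_tk_0^{-2}\rho^{-1-1/(2\beta)}.
\]
In all cases $\Delta\le C_t/k_*^2$, with an extra factor $\log N$ if $\beta=1$.

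The kernel is bounded, so $\tau\le C\sqrt{\log N}$. By \eqref{eq:lev} and \eqref{eq:kstar},
\[
k_*h(s)\le C_t(\omega^2/N)^{1/2-1/(4\beta)}\le C_t.
\]
Hence $kh(s)\to0$ under the hypotheses of Theorem \ref{th:tradeoff}(i). By Lemma \ref{lem:upper}, the error is at most $4t+o(1)$ for each fixed $t$. Letting $t\to0$ slowly proves Theorem \ref{th:tradeoff}(i) and the sufficiency in Theorem \ref{th:sharp}.

\medskip
\noindent\textbf{Step 2: A family of bumps.}\\
Let $J=o(N)$ be a $d$-th power of an integer, and divide $[0,1]^d$ into $J$ equal cubes. By Assumption S, the concentric cube of half the side inside each of them contains at least $cN/J$ design points. Keep the cubes with at most $2N/J$ design points in their interior. Their number $n$ satisfies $J/2\le n\le J$.

On each kept cube place a rescaled copy $g_j$ of one smooth function with values in $[0,1]$. This function is supported in the interior and equals one on the concentric cube. Let $\bm w_j$ be the normalized sample vector of $g_j$. The $\bm w_j$ are orthonormal, and
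\begin{equation}
\#\big\{i:\ w_{j,i}\ge\sqrt{J/(2N)}\big\}\ge cN/J,\qquad\|\bm w_j\|_1\le\sqrt{2N/J}.\label{eq:bumps}
\end{equation}
Moreover, $\|\sum_j\theta_jg_j\|_{\cH}^2\le CJ^{2\beta-1}\|\bm\theta\|_2^2$. For integer $m$ this follows from scaling and the disjoint supports. For other $m$ it follows by interpolation between $L_2$ and $H^{\lceil m\rceil}$. The sample vector of $g_j$ has squared norm at least $cN/J$. So $\cF$ contains the centered ball of radius
\[
R_J=c\sqrt NJ^{-\beta}
\]
in $\cV=\operatorname{span}\{\bm w_1,\dots,\bm w_n\}$.

\medskip
\noindent\textbf{Step 3: Hiding one bump.}\\
Suppose that $k/(k_0\omega^{1+1/(2\beta)})\to\infty$. Fix an integer $A$, and take the largest $J$ with $R_J\ge A^2\omega$. Since $\rho=o(N)$, such a $J$ exists for large $N$, and $J\asymp_A(N/\omega^2)^{1/(2\beta)}=o(N)$. The vectors $\bm f_a=aA\omega\bm w_1$, $a=1,\dots,A$, lie in $\cF$. By \eqref{eq:bumps}, $\|\bm f_a\|_1=o(k)$.

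A coordinatewise maximal coupling turns $\cN(\bm f_a,\bm I)$ into $\cN(\bm0,\bm I)$ with at most $\|\bm f_a\|_1$ changes in expectation. The adversary applies it whenever it needs at most $k$ changes, which happens with probability $1-o(1)$. So the law of $\Phi(\bm\eta)$ is within $\delta(\Phi;k,\rho)+o(1)$ of each $\cN(\bm f_a,\omega^2\bm I)$.

The slabs $\{|\bm w_1^T\bm z-aA\omega|<A\omega/2\}$ are disjoint, so one of them contains $\Phi(\bm\eta)$ with probability at most $1/A$. The same slab has probability at least $1-4/A^2$ under $\cN(\bm f_a,\omega^2\bm I)$. As $A$ is arbitrary, $\delta_N(k,\rho)\to1$. This proves Theorem \ref{th:tradeoff}(ii) when $m\le d$ or when $\gamma$ is bounded away from zero.

For the Gaussian kernel, take as $\bm w_1$ the normalized sample vector of $\kappa(\cdot,\bm x_1)$. This function is bounded below on the cube, so $\bm f_a\in\cF$ for large $N$ and fixed $\rho$. Since $\|\bm w_1\|_1\le\sqrt N$, the same argument applies when $k/\sqrt N\to\infty$.

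\medskip
\noindent\textbf{Step 4: Rounding one bump.}\\
By passing to subsequences, it remains to treat $m>d$ and $\gamma\to0$. Choose $J\asymp(\gamma^2N)^{1/(2\beta)}$. Since $\gamma\ge1/s_*$, we have $J\ge cs_*^2$. Hence
\begin{equation}
J^{-1/2}\le C\gamma,\qquad R_J\asymp1/\gamma,\qquad k_*^2\asymp\gamma N/J.\label{eq:scales}
\end{equation}
Put $\vartheta^2=\log(1/\gamma)$. Then $\vartheta\to\infty$ and $k_*/\vartheta\to\infty$. Fix $A,\delta,p>0$ with $\delta+p<1$. Suppose that, for infinitely many $N$,
\begin{equation}
k\ge Ak_*/\vartheta\qquad\text{and}\qquad\delta_N(k,\rho)<\delta.\label{eq:suppose}
\end{equation}
By monotonicity we may take $k=\lceil Ak_*/\vartheta\rceil$. Let $n_0=\lceil k/\gamma\rceil\ge k(e^{\vartheta^2}-1)$. By \eqref{eq:scales},
\[
kn_0\le CA^2N/(J\vartheta^2)=o(N/J),\qquad k\vartheta\sqrt{J/(2N)}\ge cA\sqrt\gamma.
\]
In view of \eqref{eq:bumps}, $\varepsilon=cA\sqrt\gamma$ is a $k$-step of every $\bm w_j$ for large $N$.

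Take $\bm W=\sum_{j\le n}\bm w_j\bm w_j^T$ and $\bm\Sigma=(a^2R_J^2/n)\bm I$ on $\cV$, where $a^{-2}=C\log(e/p)\ge1$. By \eqref{eq:chaos}, $\Prob(\bm f\notin\cF)\le p$. By \eqref{eq:scales},
\[
\nu=\sqrt n+\frac n{aR_J}+\rho n\le\frac{Cn\gamma}a.
\]
Lemma \ref{lem:converse} gives $n\varepsilon^2\le\Lambda(\delta+p)\nu$, that is,
\begin{equation}
A^2\le C\,\Lambda(\delta+p)\log^{1/2}(e/p).\label{eq:final}
\end{equation}

If $k\vartheta/k_*\to\infty$, then $A$ can be taken arbitrarily large. So \eqref{eq:final} rules out every fixed $\delta<1$, and $\delta_N(k,\rho)\to1$. This completes Theorem \ref{th:tradeoff}(ii). For $\rho=0$ we have $k_*/\vartheta\asymp k_{\rm c}$, so it also proves the last assertion of Theorem \ref{th:sharp}.

Finally, let $\rho=0$ and $\delta_N(k,0)\to0$, and suppose that $k/k_{\rm c}\not\to0$. Then \eqref{eq:suppose} holds for one $A>0$ and every $\delta>0$. With $p=\delta\le1/4$, \eqref{eq:final} becomes $A^2\le C\delta\log^{3/2}(e/\delta)$. This is false for small $\delta$, which proves the necessity in Theorem \ref{th:sharp}.
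\end{proof}

\section*{Appendix D. Proofs of Theorem \ref{th:general} and Corollary \ref{cor:opt}}

\begin{proof}[Proof of Theorem \ref{th:general}]
Write $L=L(t)$, and let $(\bm B_1,\bm\Gamma_1)$ solve \eqref{eq:sdp}. Since $\|\bm B_1\|_2\le L/t$,
\begin{equation}
0<h(t)\le\|\bm B_1+\bm B_1^T+\bm\Gamma_1\|_2\le3L/t.\label{eq:hL}
\end{equation}

(i) Multiply $(\bm B_1,\bm\Gamma_1)$ by $t/(2L)$. Then $\bm\Theta_0\succeq\frac t{2L}\bm p_i\bm p_i^T$ for all $i$. The $\bm p_i$ span $\cV_t$, so $\bm\Theta_0\succ0$ and \eqref{eq:dither} holds. Also $\|\bm\Theta_0^{-1/2}\bm p_i\|_2^2\le2L/t$. We may assume that the claimed bound is less than one, and then \eqref{eq:hL} gives $kh(t)\le1/4$. Now apply Lemma \ref{lem:upper}, with $\tau\le3\sqrt{\log N}$.

(ii) The program \eqref{eq:sdp} is convex, and $(\bm0,2\bm I)$ is strictly feasible. By strong duality there are operators $\bm W_i\succeq0$ on $\cV_t$, with sum $\bm W$, such that
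\[
L=\sum_i\bm p_i^T\bm W_i\bm p_i+\inf_{\bm B,\bm\Gamma}\Big[\max\{\|\bm B\bm K^{1/2}\|_2,\|\bm\Gamma\|_F\}-2\tr(\bm W\bm B)-\tr(\bm W\bm\Gamma)\Big].
\]
The bracket is positively homogeneous and its infimum is finite, so the infimum is zero. With $\bm X=\bm K^{-1/2}\bm W$, this means that
\[
\sum_i\bm p_i^T\bm W_i\bm p_i=L,\qquad2\|\bm X\|_*+\|\bm W\|_F\le1.
\]
Decompose each $\bm W_i$ spectrally. This gives $\bm W=\sum_jc_j\bm w_j\bm w_j^T$, with unit vectors $\bm w_j\in\cV_t$ and $\sum_jc_j\|\bm w_j\|_\infty^2\ge L$.

The dual solution also determines the prior. On $\cV_t$, put
\[
\bm Y=(\bm X\bm X^T)^{1/2}+\frac{\bm I}{2\dim\cV_t},\qquad\bm\Sigma=a^2\bm K^{1/2}\bm Y\bm K^{1/2},\qquad a^{-2}=C\log(e/\delta).
\]
Then $\tr\bm Y\le1$. The variable $\|\bm K^{-1/2}\bm f\|_2^2$ has the law of $a^2\bm\xi^T\bm Y\bm\xi$, with $\bm\xi$ standard Gaussian, so \eqref{eq:chaos} gives $\Prob(\bm f\notin\cF)\le\delta$. Furthermore,
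\[
\|\bm\Sigma^{-1/2}\bm W\|_F^2=a^{-2}\tr(\bm Y^{-1}\bm X\bm X^T)\le a^{-2}\|\bm X\|_*.
\]
Hence $\nu\le C\log^{1/2}(e/\delta)$.

Let $k'=\min\{k,\lfloor\sqrt{\ell(t)}\rfloor\}$. Take $n_0=k'$, $\vartheta^2=\log2$ and $b=\|\bm w_j\|_\infty/2$. At least $k'^2$ entries of $\bm w_j$ have modulus at least $b$, and in particular $k'b\le1$. So $\varepsilon_j=k'\vartheta\|\bm w_j\|_\infty/2$ is a $k'$-step of $\bm w_j$. Lemma \ref{lem:converse}, applied with $k'$ and $2\delta$, gives
\[
k'^2L\le C\sum_jc_j\varepsilon_j^2\le C\delta\log^{3/2}(e/\delta).
\]
Since $4k'^2\ge\min\{k^2,\ell(t)\}$, the claim follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
Put $\bar\delta=\delta\log^{3/2}(e/\delta)$ and $t=(\bar\delta\log N)^{1/3}$. We may assume that $t$ is below a small constant depending on $c_0$, as the claim is otherwise trivial. If $\cV_t=\{\bm0\}$, the output is pure noise and the error is at most $t/2$. Otherwise, by \eqref{eq:hL} and $\bar\delta\le t^3$,
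\[
c_0L(t)/h(t)\ge c_0t/3>C\bar\delta,
\]
where $C$ is the constant of Theorem \ref{th:general}(ii). That bound and \eqref{eq:local} therefore force $k^2L(t)\le C\bar\delta$. By Theorem \ref{th:general}(i), the error is at most $Ct+1/N$.
\end{proof}

\end{document}
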